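# Convergence of the Approximate Reflection Coupling without Subsequences and Uniqueness of the Sticky Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki proved that the approximate reflection coupling (ARC) between a semimartingale and the solution of a path-dependent stochastic differential equation (SDE) converges weakly, along a subsequence, to some coupling. We prove that the whole family converges, stably and in every dimension, if the drift of the semimartingale is locally bounded. The limit does not depend on the cut-off and is the unique solution of a degenerate stochastic system. As a consequence, the sticky coupling of Eberle and Zimmer is unique in law and strong Markov. We also show that some condition on the drift is needed: under Suzuki's hypotheses alone, the ARC can fail to converge.

**Keywords:** Reflection Coupling; Sticky Coupling; Stochastic Differential Equation; Uniqueness in Law; Stable Convergence

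## 1. Introduction

The reflection coupling of Lindvall and Rogers [11] mirrors the noises of two diffusions until they meet, and then glues the diffusions together. It gives quantitative contraction rates without convexity [3]. If the drifts differ, gluing changes one of the marginal laws. The usual remedy is to switch the reflection off within a distance $\varepsilon$ of the diagonal and to let $\varepsilon\to0$.

Eberle and Zimmer [4] constructed their sticky coupling in this way, as a weak limit point, and bounded the distance between its components by a one-dimensional sticky diffusion. Suzuki [15, Theorem 2.2] showed that a related approximation, the ARC, has a limit point that is a coupling, even for path-dependent drifts. Neither argument identifies the limit, shows that there is only one, or gives the Markov property. Darshan, Eberle and Stoltz [2, Section 4] work in discrete time because the continuous-time coupling is so degenerate.

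More is known in dimension one. Howitt [6] constructed a sticky coupling of Brownian motions with drift by a time change. The equation of sticky Brownian motion has a weakly unique solution and no strong one [1, 5, 18]. Walsh processes, sticky or not, have also been studied [7, 16], but they move on fixed rays chosen from a prescribed law. In our problem the difference of the two components has noise of rank one and rotates during its excursions. Its drift is random, depends on the past and may vanish. We know of no uniqueness result in this setting, even for Markovian drifts.

Our first main result, Theorem 2.2, characterizes the limit of the ARC and removes the subsequence. It keeps all the path-dependent drifts of [15] and needs no moment condition. Its only additional hypothesis is that the drift of the semimartingale is locally bounded. This holds for all three couplings that [15] applies to stochastic gradient Langevin dynamics. Our second main result, Theorem 2.4, shows that this hypothesis cannot be weakened to integrability. We leave open the cases in between, and we do not revisit the optimization bounds of [15].

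Several ideas are borrowed. Conditioning on the driving noise and comparing conditionally independent copies comes from Warren [18] and Le Jan and Raimond [10]. The correlated copies in Section 4 come from Tsirelson [17] and Warren [19]. Lemma 3.1 is a formula of Freidlin–Sheu type, as in [7]. The concave weights in Lemma 3.6 follow the method of [3], and our use of moments of order less than one follows the stochastic Gronwall lemma [13].

Section 2 states the results. Section 3 proves convergence and uniqueness, Section 4 treats Brownian filtrations and the sticky coupling, and Section 5 gives the counterexample. The Appendix lists the standard results we use.

## 2. Main Result

Let $\{\mathcal F_t\}$ satisfy the usual conditions, let $\mathcal F=\mathcal F_\infty$, and let $W$ be a $d$-dimensional $\{\mathcal F_t\}$-Brownian motion. Put $e(z)=z/|z|$, $e(0)=0$ and $\Sigma(z)=e(z)e(z)^\top$. For $\sigma\ne0$ and $\mathcal F_0$-measurable $X_0,Y_0$, consider
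$$X_t=X_0+\int_0^t b_s\,ds+\sigma W_t,\qquad Y_t=Y_0+\int_0^tG(s,Y)\,ds+\sigma W_t .$$

**Assumption 2.1.** The process $b$ is predictable, and $\sup_{s\le t}|b_s|<\infty$ almost surely for every $t$. The functional $G:[0,\infty)\times C([0,\infty);\mathbb R^d)\to\mathbb R^d$ is progressively measurable, and for $s\le t$,
$$|G(s,\varphi)-G(s,\psi)|\le K(t)\sup_{u\le s}|\varphi_u-\psi_u|,\qquad |G(s,\varphi)|\le K(t)\Big(1+\sup_{u\le s}|\varphi_u|\Big).$$

Let $h_\varepsilon:[0,\infty)\to[0,1]$ be any $C^1$ function equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[2\varepsilon,\infty)$. The ARC is the pair $(X,Y^\varepsilon)$, where
$$dY^\varepsilon_t=G(t,Y^\varepsilon)\,dt+\sigma\big(I_d-2h_\varepsilon(|X_t-Y_t^\varepsilon|)\,\Sigma(X_t-Y^\varepsilon_t)\big)\,dW_t,\qquad Y_0^\varepsilon=Y_0 .$$

The limit will need additional randomness. An *extension* is the product of $\Omega$ and a path space, with a measure $P(d\omega)Q(\omega,dx)$ and the augmented product filtration $\{\bar{\mathcal F}_t\}$, on which all $\{\mathcal F_t\}$-martingales remain martingales. Equivalently, $P(B\mid\mathcal F)=P(B\mid\mathcal F_t)$ for $B\in\bar{\mathcal F}_t$. We say that $Y^\varepsilon\to\hat Y$ *stably* if $E[F\phi(Y^\varepsilon)]\to E[F\phi(\hat Y)]$ for all bounded $\mathcal F$-measurable $F$ and all bounded continuous $\phi$ on $C([0,\infty);\mathbb R^d)$.

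Let $\hat Y$ be continuous and adapted on an extension, with $\hat Y_0=Y_0$. Put $Z=X-\hat Y$ and $a_t=b_t-G(t,\hat Y)$. Call $s$ a *departure time* if $Z_s=0$ and $Z\neq0$ on some interval $(s,s')$. We consider three conditions.

- **(S1)** $d\hat Y_t=G(t,\hat Y)\,dt+\sigma(I_d-2\Sigma(Z_t))\,dW_t$.
- **(S2)** $d|Z_t|=\langle e(Z_t),dZ_t\rangle+\mathbf 1_{\{Z_t=0\}}|a_t|\,dt$.
- **(S3)** Every $\mathcal F$-measurable random time is almost surely not a departure time.

**Theorem 2.2.** *Under Assumption 2.1, the following hold.*

1. *The system (S1)–(S3) has a solution $\hat Y$, and its conditional law given $\mathcal F$ is unique. Moreover, $\mathcal L(\hat Y)=\mathcal L(Y)$.*
2. *For every choice of $h_\varepsilon$, $Y^\varepsilon\to\hat Y$ stably as $\varepsilon\to0$. In particular, $\mathcal L(X,Y^\varepsilon)$ converges weakly to the coupling $\mathcal L(X,\hat Y)$.*
3. *Let $Y^{\rm rc}$ solve (S1) until its first meeting time $T$ with $X$ and equal $X$ afterwards. If almost surely $b_t=G(t,Y^{\rm rc})$ for almost every $t>T$, then $Y^\varepsilon\to Y^{\rm rc}$ in probability. Otherwise no sequence $Y^{\varepsilon_k}$ with $\varepsilon_k\to0$ converges in probability.*
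4. *If $\{\mathcal F_t\}$ is generated by $\mathcal F_0$ and $W$, then (S1) and (S2) imply (S3).*

Condition (S1) alone does not determine the limit. For $d=1$, $b=G=0$ and $X_0=Y_0$, both $Z=0$ and $Z=2\sigma W$ satisfy it. In a general filtration (S1) and (S2) do not suffice either, since the filtration may already carry an adapted solution that leaves the origin.

**Corollary 2.3.** *Let $b(t,x)$ and $\tilde b(t,x)$ be Borel, locally bounded, and locally Lipschitz in $x$ locally uniformly in $t$. Suppose that the SDEs with these drifts and noise $\sigma\,dW$ do not explode. Consider $dX_t=b(t,X_t)dt+\sigma dW_t$ together with (S1) and (S2) for $G(t,\varphi)=\tilde b(t,\varphi_t)$. This system has a weak solution from every starting point, unique in law, and $(X,\hat Y)$ is strong Markov. The approximating couplings of [4] converge weakly to it.*

**Theorem 2.4.** *Let $d\ge2$, $\sigma=1/2$, $G=0$ and $X_0=Y_0=0$. On a suitable filtered space there is a predictable $b$, with $\int_0^\infty|b_t|\,dt$ bounded by a constant, such that $\mathcal L(X,Y^\varepsilon)$ does not converge as $\varepsilon\to0$ for any choice of $h_\varepsilon$.*

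This example satisfies all the hypotheses of [15, Theorem 2.2].

## 3. Proof of First Main Result

We first show that every limit point of the ARC solves (S1)–(S3). For uniqueness, we compare an arbitrary solution with a scheme that leaves the origin by small jumps. On a time step of length $\tau$, the two conditional laws given $\mathcal F$ differ by $\tau^{3/2}$, up to logarithms. Over a short fixed horizon, the scheme amplifies errors by at most $\tau^{-3/8}$, again up to logarithms. The total error therefore vanishes as $\tau\to0$.

### 3.1. Notations

Dividing by $2\sigma$, we assume $\sigma=1/2$. Then (S1) reads
$$dZ_t=a_t\,dt+\Sigma(Z_t)\,dW_t. \tag{3.1}$$
Until Subsection 3.5, all drifts are predictable and bounded by $K\ge1$, and all initial values are integrable. Constants $C$ depend only on $d$, $K$ and the length of the time interval considered.

A *sticky process* is a continuous solution of (3.1) and (S2). It is *diffuse* if (S3) holds. A *$\delta$-jump process* follows (3.1) away from $0$. At $0$ it waits for the next point $t$ of a Poisson process $N$ of rate $1/\delta$, independent of $\mathcal F$, and then jumps to $\delta a_t$. Diffuse sticky processes and $\delta$-jump processes are called *admissible*.

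The *doubled extension* has the measure $P(d\omega)Q(\omega,dx)Q(\omega,d\tilde x)$. A tilde denotes the second copy, which is driven by the same $W$. Martingales of either factor remain martingales.

We write $\Phi_{s,t}z$ for the solution of (3.1) with $a=0$, started from $z$ at time $s$ and absorbed at $0$. Its direction is constant and its modulus is an absorbed Brownian motion. For $u=t-s\le1$, the reflection principle gives
$$E|\Phi_{s,t}z|=|z|,\quad E|\Phi_{s,t}z|^2\le|z|^2+C|z|,\quad P(0<|\Phi_{s,t}z|\le x)\le C|z|\min\{u^{-1/2},x^2u^{-3/2}\}. \tag{3.2}$$
For unit vectors $v,v'$ and $r,r'\ge0$, we also have
$$E|\Phi_{s,t}(rv)-\Phi_{s,t}(r'v')|\le|r-r'|+C(1+r)|v-v'|. \tag{3.3}$$
Indeed, until one of the two points is absorbed, their moduli differ by at most $|r-r'|+|v-v'|\sup_{[s,t]}|W-W_s|$. Afterwards the other modulus is a nonnegative martingale.

### 3.2. Auxiliary lemmas

We call a function $n$ *homogeneous* if $n(cz)=cn(z)$ for all $c\ge0$.

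**Lemma 3.1.** *Let $Z$ be a sticky or $\delta$-jump process. If $n$ is homogeneous and $C^2$ away from $0$, then*
$$n(Z_t)-\int_0^t\big(\mathbf 1_{\{Z_s\ne0\}}\langle\nabla n(Z_s),a_s\rangle+\mathbf 1_{\{Z_s=0\}}n(a_s)\big)ds$$
*is a martingale.*

*Proof.* The noise is radial and $n$ is linear on rays, so there is no Itô correction away from $0$. For a jump process, it remains to note that $\delta^{-1}n(\delta a)=n(a)$.

For any continuous solution of (3.1), put
$$A^n_t=n(Z_t)-n(Z_0)-\int_0^t\mathbf 1_{\{Z_s\ne0\}}\langle\nabla n(Z_s),dZ_s\rangle .$$
We claim that
$$n\ge0\ \Longrightarrow\ A^n\text{ is nondecreasing.} \tag{3.4}$$
Take convex $\chi_\epsilon\in C^2$ with $\chi_\epsilon=0$ on $(-\infty,\epsilon]$ and $\chi_\epsilon'=1$ on $[2\epsilon,\infty)$. The Itô correction of $\chi_\epsilon(n(Z))$ is nonnegative. Letting $\epsilon\to0$ proves (3.4), because $\nabla n$ vanishes at the zeros of $n$ other than the origin.

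For a unit vector $v$, we have $dA^{\langle v,\cdot\rangle}=\mathbf 1_{\{Z=0\}}\langle v,a\rangle dt$. Condition (S2) says that $dA^{|\cdot|}=\mathbf 1_{\{Z=0\}}|a|dt$. Taylor's formula on the sphere gives
$$|n(z)-\langle\nabla n(v),z\rangle|\le C_n(|z|-\langle v,z\rangle).$$
By (3.4) and linearity in $n$, it follows that $dA^n=\mathbf 1_{\{Z=0\}}\alpha\,dt$, where $|\alpha-\langle\nabla n(v),a\rangle|\le C_n(|a|-\langle v,a\rangle)$. This holds simultaneously for a countable dense set of $v$. If $a=0$ it gives $\alpha=0$. Otherwise, letting $v\to e(a)$ gives $\alpha=n(a)$. ∎

For a sticky process on the doubled extension, put $r=|Z|$, $\tilde r=|\tilde Z|$, $m=r\wedge\tilde r$ and
$$\Lambda_t=\int_0^t\mathbf 1_{\{r_s=\tilde r_s=0\}}\,dm_s .$$
By Lemma A.1, $\Lambda$ is nondecreasing.

**Lemma 3.2.** *A sticky process is diffuse if and only if $\Lambda=0$.*

*Proof.* Every departure time is the last zero before a rational $q$ with $Z_q\ne0$. Atoms of a kernel can be enumerated measurably, so (S3) says that the conditional laws of these last zeros given $\mathcal F$ have no atoms. Equivalently, $Z$ and $\tilde Z$ almost surely have no common departure time.

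Let $H=\mathbf 1_{\{r=\tilde r=0\}}$, let $g_t$ be the last zero of $m$ before $t$, and put $\hat m_t=H_{g_t}m_t$. There is no common departure time exactly when $\hat m\equiv0$. The balayage formula gives
$$\hat m_t=\int_0^t\mathbf 1_{\{\hat m_s>0\}}\,dm_s+\Lambda_t .$$
Thus $\hat m=0$ implies $\Lambda=0$. Conversely, if $\Lambda=0$, then $d\hat m\le K\mathbf 1_{\{\hat m>0\}}dt+dM$ for a martingale $M$ with $d\langle M\rangle=\mathbf 1_{\{\hat m>0\}}dt$. Hence $1-e^{-2K\hat m}$ is a nonnegative supermartingale starting from $0$, and $\hat m=0$. ∎

The next estimates hold conditionally on the past, with time counted from any stopping time.

**Lemma 3.3.** *Let $Z$ be admissible, let $T$ be its first zero, and let $t,\delta\le1$.*

- *(a) $E|Z_t|\le|Z_0|+Kt$.*
- *(b) $P(T>t)\le C|Z_0|t^{-1/2}$, $\ E[T\wedge t]\le C|Z_0|\sqrt t$, and $E|Z_{T\wedge t}|\le C|Z_0|$.*
- *(c) $P(T\le t,\ Z_t\ne0)\le C\sqrt t$.*
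- *(d) If $Z_0=0$, then $E|Z_\delta|^2\le C\delta^{3/2}$, and every homogeneous Lipschitz $n$ satisfies $|E[n(Z_\delta)-\int_0^\delta n(a_s)ds]|\le C\,{\rm Lip}(n)\,\delta^{3/2}$.*
- *(e) If $Z_0=\tilde Z_0=0$, then $E[|Z_\delta|\wedge|\tilde Z_\delta|]\le C\delta^{3/2}$.*

*Proof.* Part (a) follows from Lemma 3.1. Before $T$, the modulus is dominated by a Brownian motion with drift $K$, whose survival probability is at most $2|Z_0|((2\pi t)^{-1/2}+K)$. Together with $E|Z_{T\wedge t}|\le|Z_0|+KE[T\wedge t]$, this gives (b).

For (c), put $s_j=jt/k$. Apply (a) from the first zero in $[s_j,s_{j+1})$, and then (b) from $s_{j+1}$. For $j\le k-2$, the probability that $Z$ vanishes in $[s_j,s_{j+1})$ but not in $[s_{j+1},t]$ is therefore at most $C(t/k)(t-s_{j+1})^{-1/2}$. Sum over $j$ and let $k\to\infty$, using that $Z$ is almost surely continuous at $t$.

The compensator of $|Z|^2$ has density at most $2K|Z|+\mathbf 1_{\{Z\ne0\}}+K^2\delta$. So (a) and (c) give the first bound in (d). The second follows from Lemma 3.1 and (c), after smoothing $n$ by averaging over rotations.

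For (e), the compensator of $|Z|\wedge|\tilde Z|$ increases at rate at most $2K\mathbf 1_{\{(Z,\tilde Z)\neq(0,0)\}}$. For sticky processes this follows from Lemmas A.1 and 3.2. For jump processes it holds because $N$ and $\tilde N$ have no common point. Now use (c). ∎

For nonnegative Itô processes $p,q$ and a fixed $t$, define
$$I_x(p,q)=\int_0^t\big(1-(p_s+q_s)/x\big)^+\,d(p\wedge q)_s .$$

**Lemma 3.4.** *Suppose that $p^k,q^k\ge0$ have uniformly bounded drift and diffusion coefficients, and that $(p^k,q^k)\to(r,\tilde r)$ in law. Then $E\Lambda_t\le\liminf_{x\to0}\liminf_kE[I_x(p^k,q^k)^+]$.*

*Proof.* By Tanaka's formula, the processes $p^k\wedge q^k$ satisfy the hypothesis of Lemma A.3. Hence $I_x(p^k,q^k)\to I_x(r,\tilde r)$ in law. Also $I_x(r,\tilde r)\to\Lambda_t$ in probability as $x\to0$. Apply Fatou's lemma twice. ∎

### 3.3. Limit points of the ARC

In this subsection and the next, $a(t,\zeta)=a(t,\omega,\zeta)$ is a predictable functional of a continuous path $\zeta$. It is bounded by $K$ and $K$-Lipschitz in $\zeta$ for the supremum norm on $[0,t]$. The initial value $Z_0$ is $\mathcal F_0$-measurable, and
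$$dZ^\varepsilon_t=a(t,Z^\varepsilon)dt+h_\varepsilon(|Z_t^\varepsilon|)\Sigma(Z^\varepsilon_t)dW_t,\qquad Z_0^\varepsilon=Z_0 .$$

**Proposition 3.5.** *Every sequence $\varepsilon_k\to0$ has a subsequence along which $Z^\varepsilon$ converges stably. Every such limit is a diffuse sticky process with drift $a(t,Z)$.*

*Proof.* The coefficients are bounded, so the family is tight and Lemma A.2 applies. Since $Z^\varepsilon$ is adapted, $\{\mathcal F_t\}$-martingales remain martingales in the limit.

**Step 1. Verification of (3.1) and (S2).** The process $M=Z-Z_0-\int a(s,Z)ds$ is a continuous martingale. Let $\chi$ be bounded, continuous and zero near the origin. Lemma A.3 gives $\int\chi(Z)dM=\int\chi(Z)\Sigma(Z)dW$. The occupation formula for each coordinate of $Z$ gives $\int\mathbf 1_{\{Z=0\}}dM=0$. This proves (3.1).

Near the origin $Z^\varepsilon$ is absolutely continuous, so $d|Z^\varepsilon|=\langle e(Z^\varepsilon),dZ^\varepsilon\rangle$. The continuous function $\theta_\eta(z,a)=(|z+\eta a|-|z|)/\eta$ dominates $\langle e(z),a\rangle$. Passing to the limit, we obtain
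$$E|Z_t|\le E|Z_0|+E\int_0^t\theta_\eta(Z_s,a_s)\,ds .$$
As $\eta\to0$, this becomes $EA_t^{|\cdot|}\le E\int_0^t\mathbf 1_{\{Z=0\}}|a|ds$. On the other hand, (3.4) applied to $|z|-\langle v,z\rangle$ for all unit $v$ gives $dA^{|\cdot|}\ge\mathbf 1_{\{Z=0\}}|a|dt$. Hence equality holds, which is (S2).

**Step 2. Verification of (S3).** Fix $\lambda\ge1$. The integral of $h_\varepsilon^{-2}$ diverges at the largest zero of $h_\varepsilon$. So there is $r_\varepsilon$ beyond that zero with $\int_{r_\varepsilon}^{2\varepsilon}h_\varepsilon^{-2}=1/\lambda$. Define $\psi$ by
$$\psi(0)=\psi'(0)=0,\qquad\psi''=\lambda h_\varepsilon^{-2}\mathbf 1_{(r_\varepsilon,2\varepsilon)} .$$
Then $0\le\psi'\le1$ and $|\psi(r)-r|\le2\varepsilon$. Put $p=\psi(|Z^\varepsilon|)$ and $q=|Z|$. By stable convergence, $(p,q)$ converges in law to the moduli of two conditionally independent copies of $Z$. Moreover,
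$$dp=\psi'(|Z^\varepsilon|)\,d|Z^\varepsilon|+\tfrac\lambda2\mathbf 1_{\{r_\varepsilon<|Z^\varepsilon|<2\varepsilon\}}dt .$$
Taking expectations shows that the mean time spent by $|Z^\varepsilon|$ in $(r_\varepsilon,2\varepsilon)$ is at most $C/\lambda$. With Lemma A.1, this gives
$$E\int_0^t\mathbf 1_{\{0<p\le x\}}ds\le C(\lambda^{-1}+x),\qquad E\int_0^t\mathbf 1_{\{0<q\le x\}}ds\le Cx .$$
The coefficients of $p$ vanish on $\{p=0\}$, and $d(p\wedge q)\le\mathbf 1_{\{p\le q\}}dp+\mathbf 1_{\{p>q\}}dq$. Therefore
$$I_x(p,q)\le(K+\lambda)\int_0^t\mathbf 1_{\{0<q\le x\}}ds+K\int_0^t\mathbf 1_{\{0<p\le x\}}ds+M'_t,$$
where $M'$ is a martingale with $\langle M'\rangle_t\le\int_0^t\mathbf 1_{\{0<q\le x\}}ds$. Thus $E[I_x(p,q)^+]\le C(\lambda x+\lambda^{-1}+\sqrt x)$. Lemma 3.4 yields $E\Lambda_t\le C/\lambda$. Let $\lambda\to\infty$ and apply Lemma 3.2. ∎

### 3.4. Uniqueness

Let $\tau\le1/2$ be a small power of $1/2$, and put
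$$\delta=\tau^{48(2d+3)},\qquad\ell=\log(1/\delta),\qquad s_j=j\delta .$$
In the next three lemmas, time is counted from an arbitrary deterministic instant. In particular, $\bar{\mathcal F}_0$ may be larger than $\mathcal F_0$.

**Lemma 3.6.** *Let $Z,Z'$ have drifts $a,a'$, let $D=|Z-Z'|$, and let $S\le1$ be a stopping time. Expectations are conditional on $\bar{\mathcal F}_0$.*

- *(a) If both are $\delta$-jump processes with the same $N$, then*
$$ED_S\le C\ell\Big(D_0+E\int_0^S|a-a'|dt\Big)+C\delta .$$
- *(b) If they follow (3.1) until their first zeros $T,T'$ and are then absorbed, then*
$$ED_S\le C\ell\Big(D_0+E\int_0^{S\wedge T}|a-a'|dt\Big)+C\delta^2 .$$

*Proof.* Put $r=|Z|$, $r'=|Z'|$, $\vartheta=|e(Z)-e(Z')|$ and $\eta=\delta^2$. For nonzero $Z,Z'$ we have $\vartheta\le2D/r$. The matrix $\Sigma(Z)-\Sigma(Z')$ has operator norm at most $\vartheta$ and Hilbert–Schmidt norm at most $\sqrt2\vartheta$.

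**Step 1. Evaluation on $\{r>2D+\eta\}$.** Here $r'>r/2$. Itô's formula, applied to $\sqrt{D^2+\epsilon}$ with $\epsilon\to0$, gives
$$dD\le(|a-a'|+2\vartheta/r)\,dt+dM,\qquad d\langle M\rangle\le\vartheta^2dt .$$
The direction has finite variation, since $de(Z)=r^{-1}(I_d-\Sigma(Z))a\,dt$. Hence
$$d\vartheta\le\big(|a-a'|/r+6KD/r^2\big)dt .$$
For $r\le1$, let $\psi(r)=1+2\sqrt r-r$ and $f(r)=r(1+\log(1/r))$. Extend both by constants for $r\ge1$. They are $C^1$ and piecewise $C^2$ on $(0,\infty)$. Define
$$\Psi=D\psi(r)+10\vartheta f(r),\qquad\text{so that}\quad D\le\Psi\le C\ell D .$$
For $r<1$, the drifts of the two summands, including the covariation of $D$ and $r$, are at most
$$2|a-a'|+\frac{5\vartheta}r+D\Big(\frac K{\sqrt r}-\frac1{4r^{3/2}}\Big)$$
and
$$10\Big(1+\log\frac1r\Big)\Big(|a-a'|+\frac{8KD}r\Big)-\frac{5\vartheta}r ,$$
respectively. The terms $5\vartheta/r$ cancel, and the total coefficient of $D$ is bounded above on $(0,1)$. For $r\ge1$, the drift is at most $C(D+|a-a'|)$. In both cases the drift of $\Psi$ is at most $C\Psi+C\ell|a-a'|$.

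**Step 2. Evaluation on $\{(Z,Z')\ne(0,0)\}$.** Let $g(0)=0$ and $g'(r)=1+(1-8Kr)^+$, so that $r\le g(r)\le2r$. Put $\Psi^\circ=g(r)+g(r')\ge D$. Drifts and jumps contribute at most $4K$ to the density of its compensator. If one modulus lies in $(0,1/(8K))$, its Itô correction is $-4K$. Otherwise $\Psi^\circ\ge1/(8K)$. So the density is at most $C\Psi^\circ$.

**Step 3. Combination.** We define a process $\Gamma\ge D$ in cycles. In each cycle, $\Gamma=10\Psi$ as long as $r>2D+\eta$, a phase that may be empty. Then $\Gamma=\Psi^\circ$ until both processes are at $0$. After that, $\Gamma=0$ until the next point of $N$, where a new cycle starts.

When $r\le2D+\eta$, we have $\Psi^\circ\le10D+4\eta$. Thus the switch inside a cycle raises $\Gamma$ by at most $4\eta$. For the same reason $\Gamma_0\le C\ell D_0+4\eta$, and a cycle starting at a point $t$ of $N$ has $\Gamma_t\le C\ell\delta|a_t-a_t'|+4\eta$. Compensating $N$, we get
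$$E[e^{-CS}\Gamma_S]\le C\ell\Big(D_0+E\int_0^S|a-a'|dt\Big)+8\eta(1+\delta^{-1}).$$
This proves (a). In case (b) there is only one cycle, and $|a-a'|$ enters only in its first phase, which ends before $T$. ∎

For an admissible $Z$, define signed random measures on $\mathbb R^d\setminus\{0\}$ by their action on functions $f$ with $f(0)=0$:
$$\nu_j(f)=\mathbf 1_{\{Z_{s_j}=0\}}\Big(f(Z_{s_{j+1}})-\frac1{\sqrt\delta}\int_{s_j}^{s_{j+1}}f(\sqrt\delta\,a_s)\,ds\Big),\qquad\mu_j(f)=\sum_{l<j}\nu_l(f\circ\Phi_{s_{l+1},s_j}).$$
Put $\mu=\mu_{\tau/\delta}$. The measure $\nu_j$ compares the actual departures with an expression that involves only the drift. Write $E_j$ for conditional expectation at time $s_j$ on the doubled extension. Lemma 3.3 gives
$$E_j|\nu_j|(1)\le C\sqrt\delta,\qquad E_j|\nu_j|(|z|)\le C\delta,\qquad E_j\big[|\nu_j|(|z|^2)+|\nu_j|(|z|)^2\big]\le C\delta^{3/2}. \tag{3.5}$$
Summing (3.2) over $l$, and using the first bound of (3.5) for $l=j-1$, we obtain
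$$E_0|\mu_j|(1+|z|^2)\le C,\qquad E_0|\mu_j|(\{|z|\le x\})\le C(\sqrt\delta+x). \tag{3.6}$$

**Lemma 3.7.** *Let $f$ be deterministic and $1$-Lipschitz, with $f(0)=0$ and $|f|\le1$. Then, for every $B\in\bar{\mathcal F}_0$,*
$$E\big|E[\mathbf 1_B\,\mu(f)\mid\mathcal F]\big|\le C\delta^{1/24}P(B).$$

*Proof.* It suffices to show that
$$|E_0[\mu(f)\tilde\mu(f)]|\le C\delta^{1/12}. \tag{3.7}$$
Indeed, conditional independence and $P(B\mid\mathcal F)=P(B\mid\mathcal F_0)$ then give
$$E\big[E[\mathbf 1_B\mu(f)\mid\mathcal F]^2\mid\mathcal F_0\big]=E[\mathbf 1_{B\cap\tilde B}\,\mu(f)\tilde\mu(f)\mid\mathcal F_0]\le C\delta^{1/12}P(B\mid\mathcal F_0)^2,$$
and the conditional Jensen inequality finishes the proof. Write $\mu(f)=\sum_j\xi_j$, where $\xi_j=\nu_j(f\circ\Phi_{s_{j+1},\tau})$. There are at most $1/\delta$ terms. Put
$$k_s(y,z)=E[f(\Phi_{s,\tau}y)f(\Phi_{s,\tau}z)],\qquad\text{so that}\quad|k_s(y,z)|\le1\wedge|y|\wedge|z| .$$

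**Step 1. Diagonal terms.** We have $E_j[\xi_j\tilde\xi_j]=E_j\iint k_{s_{j+1}}d\nu_j\,d\tilde\nu_j$. The product of the two point masses contributes at most $C\delta^{3/2}$, by Lemma 3.3(e). In each remaining product, one factor has mass at most $\sqrt\delta$ and the other has mean first moment at most $C\delta$. Hence the diagonal terms sum to at most $C\sqrt\delta$ in absolute value.

**Step 2. Off-diagonal terms.** By symmetry and the flow property of $\Phi$, their sum is
$$2\sum_jE_0\int J_j(y)\,\tilde\mu_j(dy),\qquad J_j(y)=E_j[f(\Phi_{s_j,\tau}y)\,\xi_j].$$
Always $|J_j|\le C\delta$. Put $\kappa=\delta^{1/3}$. By (3.6), the parts with $|y|\le\kappa^{1/4}$ or $s_{j+1}+\kappa>\tau$ contribute at most $C\delta^{1/12}$. It remains to prove $|J_j(y)|\le C\delta^{13/12}$ in the other cases.

Let $k=k_{s_{j+1}+\kappa}$, $\Delta=W_{s_{j+1}}-W_{s_j}$ and $y[w]=(|y|+\langle e(y),w\rangle)^+e(y)$. Let $p$ be the density of $N(0,\kappa I_d)$. The point $y$ is absorbed during $[s_j,s_{j+1}+\kappa]$ with probability at most $C\exp(-\kappa^{-1/2}/C)\le C\delta^2$. On the event that a point $z$ survives for a time $\kappa$, the Brownian increment has density $p(w)-p(w+2z)$ on $\{z[w]\ne0\}$. Since $k(\cdot,0)=0$, it follows that
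$$J_j(y)=E_j\int\nu_j(dz)\int k(y[\Delta+w],z[w])\,\big(p(w)-p(w+2z)\big)\,dw+O(\delta^2).$$

Replace $p(w)-p(w+2z)$ by $-2\langle z,\nabla p(w)\rangle$. This changes the inner integral by at most $C|z|^2/\kappa$. By (3.3), $k$ is $1$-Lipschitz along rays in each variable. So, at a further cost of $C(|\Delta|+|z|)|z|/\sqrt\kappa$, the inner integral becomes
$$n_y(z)=-2\int k\big(y[w],\langle e(z),w\rangle^+e(z)\big)\,\langle z,\nabla p(w)\rangle\,dw .$$
This function is homogeneous in $z$, and (3.3) gives ${\rm Lip}(n_y)\le C/\sqrt\kappa$. Lemma 3.3(d) therefore gives $|E_j\nu_j(n_y)|\le C\delta^{3/2}/\sqrt\kappa$. Bounding the two errors by (3.5) and the Cauchy–Schwarz inequality, we obtain
$$|J_j(y)|\le C\big(\delta^{3/2}\kappa^{-1}+\delta^{5/4}\kappa^{-1/2}\big)\le C\delta^{13/12}.$$
Together with (3.6), this proves (3.7). ∎

**Lemma 3.8.** *Let $Z^1,Z^2$ be admissible on one extension, with drifts $a^1,a^2$ and $Z_0^1=Z_0^2$. Let $u=\sum_i\mathbf 1_{B_i}u_i$, where $\{B_i\}\subset\bar{\mathcal F}_0$ is a countable partition and each $u_i$ is an $\mathcal F$-measurable random $1$-Lipschitz function. Then*
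$$\big|E[u(Z^1_\tau)-u(Z^2_\tau)]\big|\le C\ell\Big(\tau^{3/2}+E\int_0^\tau|a^1_s-a^2_s|\,ds\Big). \tag{3.8}$$

*Proof.* We may assume $u(0)=0$. In Steps 1 and 2, $Z$ is either process and $T$ is its first zero.

**Step 1. Decomposition at the last zero.** Let $H_j$ be the event that $Z$ vanishes in $[s_j,s_{j+1})$. Let $Z^{[j]}$ be $Z$ stopped at its first zero in $[s_{j+1},\infty)$. Then
$$u(Z_\tau)=u(Z_{T\wedge\tau})+\sum_j\mathbf 1_{H_j}u(Z_\tau^{[j]}).$$
By Lemma 3.3(a)–(c), the terms with $Z_{s_j}\ne0$ have total $L^1$ norm at most
$$C\delta\sum_jP(H_j,\ Z_{s_j}\ne0)\le C\delta\Big(1+\sum_jP(T\le s_j,\ Z_{s_j}\ne0)\Big)\le C\tau^{3/2}.$$
In the other terms, replace $Z^{[j]}_\tau$ by $\Phi_{s_{j+1},\tau}Z_{s_{j+1}}$. By Lemmas 3.6(b) and 3.3(a),(b), each replacement costs at most $C\ell\delta\sqrt\tau+C\delta^2$. Put $\alpha_s=a_s\mathbf 1_{\{Z_{s_j}=0\}}$ for $s\in(s_j,s_{j+1}]$. Up to an $L^1$ error of $C\ell\tau^{3/2}$, we find that $u(Z_\tau)$ equals
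$$u(Z_{T\wedge\tau})+\mu(u)+\frac1{\sqrt\delta}\sum_j\int_{s_j}^{s_{j+1}}u\big(\Phi_{s_{j+1},\tau}(\sqrt\delta\,\alpha_s)\big)\,ds. \tag{3.9}$$

**Step 2. Evaluation of $\mu(u)$.** Put $\eta=\tau^2$, and let $\varphi_x$, $x\in\eta\mathbb Z^d$, be the hat functions of multilinear interpolation. Then
$$\Big|u(z)-\sum_{0<|x|\le1/\eta}u(x)\varphi_x(z)\Big|\le C\eta(1+|z|^2).$$
The sum has at most $C\eta^{-2d}$ terms. In each, $|u(x)|\le1/\eta$, $\varphi_x(0)=0$ and ${\rm Lip}(\varphi_x)\le C/\eta$. Apply (3.6) to the remainder and Lemma 3.7 on each $B_i$. By the choice of $\delta$,
$$|E\mu(u)|\le C\eta+C\eta^{-2d-2}\delta^{1/24}\le C\tau^2 .$$

**Step 3. Comparison.** Let $\mathcal E$ denote the quantity in parentheses in (3.8). By Lemma 3.6(b), the first terms of (3.9) for $Z^1$ and $Z^2$ differ in $L^1$ by at most $C\ell\mathcal E$. By the same lemma, the last terms differ by at most $C\ell E\int_0^\tau|\alpha^1-\alpha^2|ds+C\delta$.

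Suppose that exactly one of $Z^1_{s_j},Z^2_{s_j}$ is zero. Then either $T^i\le s_j$ and $Z^i_{s_j}\ne0$ for some $i$, or $s_j$ lies between $T^1$ and $T^2$. Lemma 3.3(c) thus gives
$$E\int_0^\tau|\alpha^1-\alpha^2|ds\le C\mathcal E+KE|T^1\wedge\tau-T^2\wedge\tau| .$$
Apply Lemma 3.3(b) from $S=T^1\wedge T^2\wedge\tau$. The last expectation is then at most $C\sqrt\tau E|Z^1_S-Z^2_S|\le C\sqrt\tau\,\ell\,\mathcal E\le C\mathcal E$. ∎

**Proposition 3.9.** *All diffuse sticky processes with drift $a(t,Z)$ and initial value $Z_0$ have the same conditional law given $\mathcal F$.*

*Proof.* Suppose that the conditional law on $[0,t_0]$ is unique. We extend this to $[0,t_0+T_0]$, where $T_0\le1$ is a power of $1/2$ that depends only on $d$ and $K$. Let $Z$ be a solution and adjoin an independent $N$. Put $t_k=t_0+k\tau$ for $0\le k\le k_*=T_0/\tau$. Fix an $\mathcal F$-measurable $F$ and a $1$-Lipschitz $\phi$ on $C([0,t_0+T_0];\mathbb R^d)$, both bounded by $1$. We write $\|\cdot\|$ for the supremum norm.

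**Step 1. The scheme.** A state at step $k$ is a continuous path $\pi$ that is constant after $t_k$. Let $\pi\oplus z$ be the state at step $k+1$ that joins $\pi(t_k)$ linearly to $z$ on $[t_k,t_{k+1}]$. One step of the scheme runs a $\delta$-jump process $Z'$ on this interval, from $\pi(t_k)$ and with drift $a(t,\pi)$. The new state is $\pi\oplus Z'_{t_{k+1}}$. Let $\Pi_k(\pi)$ be the final state of the scheme started from $\pi$ at step $k$.

**Step 2. Stability.** Start the scheme from two $\bar{\mathcal F}_{t_k}$-measurable states $\pi,\pi'$, and condition on $\bar{\mathcal F}_{t_k}$. Let $D$ be the distance between the two jump processes and $D^*$ its running maximum. The drifts differ by at most $K\max\{\|\pi-\pi'\|,D^*_t\}$. So Lemma 3.6(a) gives $ED_S\le EH_S$ for stopping times $S$, where
$$H_t=C\ell\Big(\|\pi-\pi'\|+\delta+\int_{t_k}^tD_s^*\,ds\Big).$$
For $p=5/6$, Lemma A.4 gives $E(D_t^*)^p\le7EH_t^p$. Hence
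$$EH_{t+\Delta}^p\le EH_t^p+7(C\ell\Delta)^pEH^p_{t+\Delta},$$
and all terms are finite. Thus $EH^p$ at most doubles over a time $\Delta=c/\ell$, for a small $c=c(d,K)$. Over the time $T_0$ it grows by a factor of at most $2\tau^{-C_1T_0}$, where $C_1=C_1(d,K)$. Choose $T_0$ so that $C_1T_0\le1/8$. Since $|\phi(\zeta)-\phi(\zeta')|\le2\|\zeta-\zeta'\|^p$ and $(x+\delta)^p\le\tau^{-1/4}(x+\tau^{3/2})$, we conclude that
$$E\big[|\phi(\Pi_k(\pi))-\phi(\Pi_k(\pi'))|\ \big|\ \bar{\mathcal F}_{t_k}\big]\le L\big(\|\pi-\pi'\|+\tau^{3/2}\big),\qquad L=C\ell\tau^{-3/8}. \tag{3.10}$$

**Step 3. Summation.** Put $\pi_0=Z_{\cdot\wedge t_0}$, $\pi_{k+1}=\pi_k\oplus Z_{t_{k+1}}$ and $\mathcal J_k=E[F\phi(\Pi_k(\pi_k))]$. By hypothesis, $\mathcal J_0$ is the same for all solutions. Also $\mathcal J_{k_*}\to E[F\phi(Z)]$ as $\tau\to0$.

Fix $k<k_*$. Partition the states at step $k$ into countably many Borel sets of diameter at most $\tau^{3/2}$, with representatives $\pi^i$. Let $B_i$ be the event that $\pi_k$ lies in the $i$th set. For $x\in\mathbb Q^d$ and $z\in\mathbb R^d$, put
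$$v_i(x)=E[F\phi(\Pi_{k+1}(\pi^i\oplus x))\mid\bar{\mathcal F}_{t_{k+1}}],\qquad u_i(z)=\inf_{x\in\mathbb Q^d}\{v_i(x)+L|z-x|\}.$$
The integrand defining $v_i(x)$ depends only on $\omega$ and on the points of $N$ after $t_{k+1}$. By the definition of an extension, $v_i(x)$ is therefore $\mathcal F$-measurable. Each $u_i$ is $L$-Lipschitz, and $|u_i-v_i|\le L\tau^{3/2}$ on $\mathbb Q^d$ by (3.10).

Let $u=\sum_i\mathbf 1_{B_i}u_i$. For any $\bar{\mathcal F}_{t_{k+1}}$-measurable $\xi$, rounding $\xi$ to $\mathbb Q^d$ and using (3.10) gives
$$\big|E[F\phi(\Pi_{k+1}(\pi_k\oplus\xi))]-Eu(\xi)\big|\le CL\tau^{3/2}.$$
Take $\xi=Z_{t_{k+1}}$ and $\xi=Z'_{t_{k+1}}$, where $Z'$ is one step of the scheme from $\pi_k$. This gives
$$|\mathcal J_{k+1}-\mathcal J_k|\le\big|E[u(Z_{t_{k+1}})-u(Z'_{t_{k+1}})]\big|+CL\tau^{3/2}.$$
The drifts of $Z$ and $Z'$ differ by at most $K$ times the modulus of continuity of $Z$ on $[t_0,t_0+T_0]$ at scale $\tau$. That modulus has mean at most $C\sqrt{\tau\ell}$. Lemma 3.8 therefore gives $|\mathcal J_{k+1}-\mathcal J_k|\le CL\ell^{3/2}\tau^{3/2}$. Summing over $k$,
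$$|\mathcal J_{k_*}-\mathcal J_0|\le C\ell^{5/2}\tau^{1/8}\longrightarrow0 .$$
Hence $E[F\phi(Z)]$ is the same for all solutions. Induction from $t_0=0$ completes the proof. ∎

### 3.5. Proof of Theorem 2.2 (1)–(3)

By conditioning on events of $\mathcal F_0$, we may assume that $Z_0$ is bounded. Put $a(t,\zeta)=b_t-G(t,X-\zeta)$. Let $a^R$ be the projection of $\mathbf 1_{\{t\le R\}}a$ onto the ball of radius $R$. This functional is bounded and Lipschitz. By Propositions 3.5 and 3.9, the problem with drift $a^R$ has a unique solution kernel $Q^R$, and its ARC converges stably to this solution. Let
$$S_R=R\wedge\inf\Big\{t:\int_0^t|a-a^R|(s,\zeta)\,ds>0\Big\}.$$
By Assumption 2.1 and the pathwise Gronwall lemma, $P(S_R\le t)\to0$ as $R\to\infty$. This holds uniformly over all solutions and all ARCs, truncated or not.

Take a solution for $a$, or for $a^{R'}$ with $R'\ge R$, and stop it at $S_R$. Continue it with drift $a^R$, by applying Proposition 3.5 to the shifted filtration of its extension. The result satisfies (S1)–(S3) for $a^R$, so it has kernel $Q^R$. This proves uniqueness for $a$. It also shows that the measures $P\otimes Q^R$ are Cauchy in total variation on each finite time interval. Their limit agrees with $P\otimes Q^R$ up to $S_R$, so it is a solution for $a$.

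The matrix $I_d-2\Sigma(z)$ is orthogonal for every $z$. Lévy's theorem and weak uniqueness for the equation of $Y$ give $\mathcal L(\hat Y)=\mathcal L(Y)$. This proves (1). The truncated and untruncated ARCs coincide up to $S_R$, so (2) follows.

If the condition in (3) holds, then $Y^{\rm rc}$ solves (S1)–(S3). It is $\mathcal F$-measurable, so stable convergence to it is convergence in probability. Conversely, suppose that some sequence $Y^{\varepsilon_k}$ converges in probability. Then $Z$ and its last zeros before rational times are $\mathcal F$-measurable. By (S3), $Z$ has no departure time. Hence $\hat Y=Y^{\rm rc}$, and (3.1) forces $a_t=0$ for almost every $t>T$. ∎

## 4. The Sticky Coupling of Diffusions with Different Drift Terms

### 4.1. Proof of Theorem 2.2 (4)

By stopping and continuing as in Subsection 3.5, we may assume that $Z$ is a sticky process with bounded drift and bounded initial value. Its kernel $Q$ is a non-anticipating function of $\mathcal F_0$ and $W$.

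For $0<\rho<1$, let $W'=\rho W+\sqrt{1-\rho^2}\,W''$, where $W''$ is an independent Brownian motion. Given $\mathcal F_0$, $W$ and $W'$, draw $Z$ and $Z'$ independently from $Q$, evaluated at $W$ and $W'$ respectively. Their moduli $p,q$ are Itô processes in a common filtration, and
$$d\langle p,q\rangle=c_t\,dt,\qquad c=\rho\langle e(Z),e(Z')\rangle .$$
The Ornstein–Uhlenbeck semigroup on Wiener space is strongly continuous in $L^2$. Hence $(p,q)\to(r,\tilde r)$ in law as $\rho\to1$.

Fix $\rho$. Apply Itô's formula to $pqR^{\epsilon-1}$, where $R=p+q+\kappa$, $\kappa>0$ and $0<\epsilon<1/2$. The first-order drift is at most $CR^\epsilon\mathbf 1_{\{p+q>0\}}$. The Itô correction vanishes unless $p,q>0$. In that case, since $pq\le R^2/4$, it is at most
$$R^{\epsilon-1}\Big(c-\tfrac14(1+c)(1-\epsilon)(2+\epsilon)\Big)+2\kappa R^{\epsilon-2}.$$
At $\epsilon=0$ the expression in parentheses equals $(c-1)/2\le(\rho-1)/2$. It is therefore negative for small $\epsilon$. By Lemma A.1, the expected time integral of the last term over $\{p>0\}$ is at most $C\kappa^\epsilon$.

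Let $\kappa\to0$ and then $\epsilon\to0$. With $\Theta=pq/(p+q)$, set to zero at $p=q=0$, we find that $\Theta_t-C\int_0^t\mathbf 1_{\{p+q>0\}}ds$ is a supermartingale. Hence $\int\mathbf 1_{\{p=q=0\}}d\Theta=0$. The process $2\Theta-p\wedge q$ is nonnegative and vanishes on $\{p=q=0\}$. So Lemma A.1 gives $\int\mathbf 1_{\{p=q=0\}}d(p\wedge q)=0$.

Consequently, only the set $\{0<p+q\le x\}$ contributes to $I_x(p,q)$. Its expected Lebesgue measure is at most $Cx$. Thus $E[I_x(p,q)^+]\le C(x+\sqrt x)$, uniformly in $\rho$. Lemmas 3.4 and 3.2 give (S3). ∎

### 4.2. Proof of Corollary 2.3

The marginal laws are fixed and non-explosive. So stopping and continuing reduces the claim to bounded Lipschitz drifts.

In any weak solution, $X$ is adapted to the filtration of $W$. Since $W$ is a Brownian motion in the joint filtration, the conditional law of $\hat Y$ given $W$ defines an extension. Theorem 2.2 (1) and (4) now give existence and uniqueness in law.

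Step 1 of the proof of Proposition 3.5 uses three properties of the approximating differences, apart from the form of their drift. Their diffusion coefficients are bounded. Their noise is $\Sigma(Z)dW$ outside a shrinking ball. The drift of their modulus is at most $\theta_\eta$ for every $\eta>0$. These properties hold for solutions with converging starting points. By tightness and uniqueness, the law of the solution is therefore continuous in its starting time and point. Regular conditional laws after a stopping time again solve the system, so the usual argument [14, Theorem 6.2.2] gives the strong Markov property.

In the approximations of [4], $X$ is driven by $dW={\rm rc}(|Z|)dB^1+{\rm sc}(|Z|)dB^2$, and the noise of the difference is ${\rm rc}(|Z|)\Sigma(Z)dB^1$ in our normalization. Here $B^1,B^2$ are independent Brownian motions and ${\rm rc}^2+{\rm sc}^2=1$. The Lipschitz function ${\rm rc}$ vanishes at $0$ and equals $1$ outside a shrinking interval. The same three properties hold. So every limit point solves the system, and the whole family converges. ∎

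## 5. Proof of Second Main Result

It suffices to treat $d=2$, because a difference with planar drift stays in the plane. Put $V=\int b\,dt$. Then
$$dZ^\varepsilon=dV+h_\varepsilon(|Z^\varepsilon|)\Sigma(Z^\varepsilon)dW,$$
and $Z^\varepsilon=V$ until $|V|$ exceeds $\varepsilon$. We construct a control that separates two reference points $A$ and $B$, both starting from the origin. Just before $Z^{\varepsilon_k}$ starts to diffuse, the control attaches it to $A$ if $k$ is odd and to $B$ if $k$ is even.

Fix a large $k_0$. For $k\ge k_0$, put
$$\varepsilon_k=2^{-k^2},\qquad t_k=\sum_{j\ge k}j^9\varepsilon_j^2,\qquad\eta_{k_0}=\varepsilon_{k_0}/20,\qquad\eta_{k+1}=2^{-3k^9-3}\eta_k .$$
Let $\mathcal S_k$ be a finite $\eta_k/2$-net, consisting of pairs of nonzero vectors, in
$$\mathcal K_k=\{(\alpha,\beta):|\alpha|,|\beta|\le k^{10}\varepsilon_k,\ \ \varepsilon_k\le|\alpha-\beta|\le2\varepsilon_k\}.$$

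**Step 1. One stage.** Stage $k$ occupies $[t_{k+1},t_k)$ and starts from a pair $(\alpha,\beta)\in\mathcal S_{k+1}$. It consists of rounds, on each of which a control $U$ is constant. Put $A=U+\alpha$, $B=U+\beta$ and $D=\alpha-\beta$, and let
$$d\alpha=\Sigma(A)dW,\qquad d\beta=\Sigma(B)dW .$$
If $w$ denotes the increment of $W$ since the start of the round, then $A$ moves to $A+\Sigma(A)w$, and likewise for $B$.

In the first round, for odd $k$, set $U=\frac12\varepsilon_ke(\alpha)$ and wait until $\alpha=0$. For even $k$, do the same with $\beta$. The stage fails if $|w|$ reaches $\varepsilon_k/20$, or a time $\varepsilon_k^2$ elapses, before this happens.

Each later round lasts until $|w|=\varepsilon_k$ or the stage ends. If $|D|<\varepsilon_k$ at its start, choose $U$ measurably so that $|A|=|B|=10\varepsilon_k$. Otherwise choose $U$ so that $A=10\varepsilon_ke(D)$. In the second case $A$ and $B$ lie on one ray, and $D$ does not change. The stage also fails if it needs more than $3k^9$ rounds, or if no round of the second kind occurs.

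After a failure, $U$ is frozen for the rest of the stage and the output is a fixed element of $\mathcal S_k$. After a success, the final pair lies in $\mathcal K_k$, and the output is a nearest point of $\mathcal S_k$. During a successful stage, $|A|,|B|\ge\varepsilon_k/3$ in the first round and $|A|,|B|\ge7\varepsilon_k$ afterwards.

**Step 2. A stage fails with probability $O(k^{-2})$.** In the first round, $|\alpha|$ or $|\beta|$ is a Brownian motion started below $(k+1)^{10}2^{-2k-1}\varepsilon_k$. So this round fails with exponentially small probability. It changes $|D|$ by a factor in $[1/2,2]$.

The complete later rounds have independent, identically distributed durations, with mean $\varepsilon_k^2/2$ and variance $O(\varepsilon_k^4)$. By Chebyshev's inequality, the number of rounds lies between $k^9$ and $3k^9$, except with probability $O(k^{-2})$.

Suppose that $|D|<\varepsilon_k$ at the start of a later round, and let $\theta$ be the angle between $A$ and $B$. In the plane, $\Sigma(A)-\Sigma(B)$ is $\sin\theta$ times an orthogonal matrix. So the round adds to $D$ a uniformly oriented vector of length $c|D|$, where $c=\cos(\theta/2)/10\in[1/11,1/10]$. By the mean value property, $\log|D|$ is a martingale along these rounds. Its increments are bounded and their conditional variances are bounded below.

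This martingale must rise by $O(k)$ to reach $\log\varepsilon_k$. By optional stopping, it first falls by $k^3$ with probability $O(k^{-2})$. The expected number of rounds until it either falls by $k^3$ or reaches $\log\varepsilon_k$ is $O(k^6)$. Hence it reaches $\log\varepsilon_k$ within $k^8$ rounds, except with probability $O(k^{-2})$.

**Step 3. Construction of $V$.** The output of stage $k$ is a measurable function $\xi_k=\Theta_k(\xi_{k+1},W)$ of its input and of the increments of $W$ during the stage. Start this recursion at stage $n$, and take a stable limit point as $n\to\infty$ in the compact space $\prod_k\mathcal S_k$. The sets $\mathcal S_k$ are finite, so the limit satisfies the recursion for every $k$. Moreover, $W$ is a Brownian motion for the filtration generated by $W$ and the $\xi_k$ with $t_k\le t$. We take the usual augmentation of this filtration as $\{\mathcal F_t\}$.

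This defines $U$ on $(0,t_{k_0})$. From time $t_{k_0}$ on, set $U=-\alpha^*$, where $(\alpha^*,\beta^*)=\xi_{k_0}$. The jumps of $U$ in stage $k$ have total size at most $Ck^{19}\varepsilon_k$, which is summable, and $U_{0+}=0$.

Define $V$ by spreading each jump of stage $k$ linearly over the following $\varsigma_k$ units of time, and the final jump over $\varsigma$ units. Then $V$ is adapted and absolutely continuous, and its total variation is bounded by a constant.

Put $M^k=Z^{\varepsilon_k}-V$. This is a martingale whose bracket has trace growing at rate at most $1$, whatever $V$ and $h_\varepsilon$ are. The stages do not depend on the $\varsigma_j$, and their rounds almost surely have positive length. So we can choose $\varsigma_j$ such that, for each $k$, the following hold with probability $1-O(j^{-2})$:

- stage $j$ succeeds, and each of its rounds is longer than $\varsigma_j$;
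- during the first $\varsigma_j$ units of each of these rounds, $W$ and $M^k$ move by at most $\eta_{j+1}/2$.

For large $k_0$, they hold simultaneously for all $j\ge k_0$ with probability at least $0.9$. Finally, choose $\varsigma$ so that each $M^k$ moves by at most $\eta_{k_0}$ on $[t_{k_0},t_{k_0}+\varsigma]$ with probability at least $0.9$.

**Step 4. Evaluation of $Z^{\varepsilon_k}$.** Let $k$ be odd, and work on these events. Up to the end of the first round of stage $k$, we have $|V|<\varepsilon_k$. At the end of that round, therefore, $M^k=0=\alpha$.

Consider any later round, belonging to a stage $j\le k$. While the jump is being spread, $|M^k-\alpha|$ grows by at most $\eta_{j+1}$. Afterwards $V=U$, so $Z^{\varepsilon_k}-A=M^k-\alpha$. As long as this error is at most $\eta_j$, Step 1 gives $|Z^{\varepsilon_k}|>2\varepsilon_k$. Both points then move by the same map $z\mapsto z+\Sigma(z)w'$, where $w'$ is the subsequent increment of $W$ and $|w'|\le|A|/2$. Since $\|\Sigma(z)-\Sigma(A)\|\le2|z-A|/|A|$, the error at most doubles.

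An error of at most $\eta_{j+1}$ thus grows during stage $j$ to at most $3\cdot2^{3j^9}\eta_{j+1}\le\eta_j/2$. Rounding to $\mathcal S_j$ adds at most $\eta_j/2$. By induction, $|M^k_{t_{k_0}}-\alpha^*|\le\eta_{k_0}$. For even $k$, the same argument applies with $\beta$ in place of $\alpha$.

At $t^*=t_{k_0}+\varsigma$ we have $Z^{\varepsilon_k}_{t^*}=M^k_{t^*}-\alpha^*$, and $|\alpha^*-\beta^*|\ge\varepsilon_{k_0}$. Therefore
$$P\big(|Z^{\varepsilon_k}_{t^*}|\le0.1\,\varepsilon_{k_0}\big)\ge0.8\quad(k\text{ odd}),\qquad P\big(|Z^{\varepsilon_k}_{t^*}|\ge0.9\,\varepsilon_{k_0}\big)\ge0.8\quad(k\text{ even}).$$
A weak limit would give mass at least $0.8$ to each of two disjoint closed sets. This is impossible, and Theorem 2.4 follows. ∎

## A. Appendix

### A.1. Lemma on local times

**Lemma A.1** ([12, Chapter VI, §§1 and 4]). *Let $p,q$ be continuous real semimartingales.*

- *We have $d(p\wedge q)\le\mathbf 1_{\{p\le q\}}dp+\mathbf 1_{\{p>q\}}dq$.*
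- *If $p\ge0$ and $H\subset\{p=0\}$ is predictable, then $\int\mathbf 1_H\,dp$ is nondecreasing.*
- *If $p$ is an Itô process with bounded coefficients, then $E\int_0^tv(p_s)d\langle p\rangle_s\le C\int v(x)dx$ for Borel $v\ge0$. The constant depends only on $t$ and the bounds.*
- *(Balayage.) If $H$ is bounded and predictable and $g_t=\sup\{s<t:p_s=0\}$, with $\sup\emptyset=0$, then $H_{g_t}p_t=H_0p_0+\int_0^tH_{g_s}dp_s$.*

### A.2. Lemmas on weak convergence

**Lemma A.2** ([8]). *A tight sequence $\xi_k$ of random variables with values in a Polish space, defined on one probability space, has a stably convergent subsequence. Along it, $Ef(\omega,\xi_k)\to Ef(\omega,\xi)$ for every bounded measurable $f$ that is continuous in its second argument. If the limit $\xi$ is $\mathcal F$-measurable, the convergence holds in probability.*

**Lemma A.3** ([9, Theorem 2.2]). *Let $H^k$ be continuous and adapted. Let $S^k=S_0^k+M^k+A^k$ be continuous semimartingales with $\sup_kE[\langle M^k\rangle_t+\int_0^t|dA^k|]<\infty$ for every $t$. If $(H^k,S^k)\to(H,S)$ in law, then $(H^k,S^k,\int H^kdS^k)\to(H,S,\int H\,dS)$ in law.*

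### A.3. Lenglart's inequality

**Lemma A.4** ([12, Proposition IV.4.7]). *Let $D\ge0$ be adapted and right-continuous. Let $H\ge0$ be adapted, continuous and nondecreasing. Suppose that $E[D_S\mid\mathcal F_0]\le E[H_S\mid\mathcal F_0]$ for all bounded stopping times $S$. Then $E\sup_{s\le t}D_s^p\le\frac{2-p}{1-p}EH_t^p$ for $0<p<1$.*
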